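# A Short Proof and the Exact Range of a Successor Feature Bound for Transfer across Dissimilar Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features let a reinforcement learning agent reuse its policies on new tasks. Abdolshah et al. (2021, Theorem 2) state a bound on the resulting loss when both the rewards and the dynamics change. That theorem cannot be proved in full, because it is false: we give a four-state counterexample. We then prove the inequality, in a few lines, at every distance $\eta$ between the dynamics for which it is valid. For discount factor $\gamma$, it holds with the published coefficients when $\eta\ge(1-\gamma)^2$ or the dynamics coincide, and it can fail at every $0<\eta<(1-\gamma)^2$. The same argument gives a replacement bound that holds for all finite environments and is attained.

## 1 Introduction

An agent trained by reinforcement learning (RL) needs many interactions to solve a task, so it is valuable to carry policies from earlier tasks into a new one. A transfer guarantee says how much reward this reuse can cost.

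Building on the successor representation (Dayan, 1993), Barreto et al. (2017; 2018) obtained such guarantees for generalised policy improvement (GPI) when only the reward changes. The loss of a single policy under a change of dynamics has a longer history (Whitt, 1978; Ávila Pires and Szepesvári, 2016; Bozkurt et al., 2024). Nikulski et al. (2026) bound the GPI loss for linearly parametrised dynamics, using their own estimator.

Abdolshah et al. (2021) estimate the target successor features with Gaussian Processes (GPs) and state a GPI bound for arbitrary changes of dynamics. Their argument makes two comparisons between source and target values and then applies the GPI theorem. Both comparisons contain an invalid step (Section 6.2). *It therefore remains to decide when their bound is true, and what a proof of it requires.*

We show that, when the dynamics differ, the valid range requires no comparison of the two environments at all. One Bellman inequality in the target and the triangle inequality are enough. The tools are classical and are credited where they appear. To our knowledge, the counterexample and the threshold are new. The contributions are:

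- A short, self-contained proof of the published inequality on its exact range of dynamics distances;
- A counterexample at every distance outside that range; and,
- A sharp replacement bound with no restriction on the dynamics.

## 2 Background

### 2.1 Reinforcement Learning

Consider a Markov Decision Process with finite state space $\mathcal S$, finite action space $\mathcal A$, reward $r$ and discount factor $\gamma\in(0,1)$. Write $P(s,a)$ for the vector of next-state probabilities. The values of a policy $\nu:\mathcal S\to\mathcal A$ satisfy

$$
Q^\nu(s,a)=r(s,a)+\gamma P(s,a)\cdot V^\nu,\qquad V^\nu(s)=Q^\nu(s,\nu(s)). \tag{1}
$$

The optimal values are $Q^*$ and $V^*=\max_aQ^*(\cdot,a)$. Inequalities between functions are pointwise, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sp}(f)=\max f-\min f$.

For $h:\mathcal S\to\mathbb R$, define the residual $Bh(s,a)=r(s,a)+\gamma P(s,a)\cdot h-h(s)$. We use one elementary fact, which goes back to MacQueen (1966):

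$$
\min_s Bh(s,\nu(s))\;\le\;(1-\gamma)(V^\nu-h)\;\le\;\max_s Bh(s,\nu(s)). \tag{2}
$$

To prove it, put $f=V^\nu-h$, so that $f(s)=Bh(s,\nu(s))+\gamma P(s,\nu(s))\cdot f$. The last term is at most $\gamma f(s)$ where $f$ is largest, and at least $\gamma f(s)$ where $f$ is smallest.

### 2.2 Successor Features

Suppose that $r(s,a)=\phi(s,a)^{\mathrm T}w$, and let $\phi_{\max}=\max_{s,a}\|\phi(s,a)\|$. The successor features of $\nu$ are

$$
\psi^\nu(s,a)=\mathbb E^\nu\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\;\Big|\;s_0=s,\ a_0=a\Big].
$$

By linearity $Q^\nu=(\psi^\nu)^{\mathrm T}w$, so an estimate of $\psi^\nu$ gives an estimate of $Q^\nu$.

## 3 Method

The symbols of Section 2 now refer to the target environment. There are also $N$ source environments with the same $\mathcal S$, $\mathcal A$, $\gamma$ and $\phi$. Source $j$ has transitions $P_j$, reward $r_j=\phi^{\mathrm T}w_j$, optimal policy $\pi_j$ and optimal values $Q_j,V_j$. As in the published proof, the fitted target weights are identified with $w$. This is justified when the regression over all state-action pairs is solved exactly, since its minimum loss is zero.

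The agent holds estimates $\tilde Q^j=(\tilde\psi^j)^{\mathrm T}w$ of the values of the source policies in the target. Let $\varepsilon$ bound their error:

$$
|\tilde Q^j(s,a)-Q^{\pi_j}(s,a)|\le\varepsilon\qquad\text{for all }j,s,a. \tag{3}
$$

Lemma 1 supplies $\varepsilon$ for the GP estimator. The GPI policy is any

$$
\pi(s)\in\operatorname*{argmax}_a\ \max_j\tilde Q^j(s,a).
$$

Let $\tilde V^j=\max_a\tilde Q^j(\cdot,a)$, let $U_j$ be the agent's estimate of $V_j$, and set

$$
\Delta_j=\|V^*-U_j\|+\|U_j-\tilde V^j\|.
$$

Abdolshah et al. write $\mathbf Q^*_{\mathcal T}$, $\mathbf Q^j_j$ and $\mathbf Q^j_{\mathcal T}$ for $V^*$, $U_j$ and $\tilde V^j$. Their Theorem 2 asserts that

$$
Q^*(s,a)-Q^\pi(s,a)\le\frac{2\phi_{\max}\|w-w_j\|}{1-\gamma}+\frac{\gamma\,\eta\,\Delta_j}{(1-\gamma)^2}+\frac{2\varepsilon}{1-\gamma}. \tag{A}
$$

Two points of interpretation arise.

- The printed distance $\eta$ is the local one, $\eta_j(s,a)=\|P(s,a)-P_j(s,a)\|$. A weaker claim uses the uniform distance $\bar\eta_j=\max_{s,a}\eta_j(s,a)$. We treat both.
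- The printed symbol for the GPI value is $\tilde Q_{\mathcal T}^{\pi\in\pi_j^*}$. We read it as $Q^\pi$, the quantity to which their proof applies the GPI theorem. Section 6.3 covers the other readings.

### 3.1 Theoretical Analysis

We bound (1) the loss of one source policy in the target (*Theorem 1*); (2) the error of the GP estimates (*Lemma 1*); and (3) the loss of the GPI policy (*Theorem 2*). The proof of (A) for $\eta\ge(1-\gamma)^2$ does not use Theorem 1.

### Theorem 1

*Let $e_j(s,a)=r(s,a)-r_j(s,a)+\gamma\big(P(s,a)-P_j(s,a)\big)\cdot V_j$. Then*

$$
Q^*-Q^{\pi_j}\le\frac{\gamma\operatorname{sp}(e_j)}{1-\gamma},\qquad
\operatorname{sp}(e_j)\le2\phi_{\max}\|w-w_j\|+2\gamma\bar\eta_j\|V_j\|. \tag{4}
$$

**Proof:** We have $BV_j(s,a)=e_j(s,a)+Q_j(s,a)-V_j(s)\le e_j(s,a)$, with equality at $a=\pi_j(s)$. Applying (2) to an optimal target policy and to $\pi_j$ gives

$$
(1-\gamma)(V^*-V_j)\le\max e_j,\qquad(1-\gamma)(V^{\pi_j}-V_j)\ge\min e_j.
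$$

Subtract these and use $Q^*-Q^{\pi_j}=\gamma P\cdot(V^*-V^{\pi_j})$. The second inequality follows from $\operatorname{sp}(e_j)\le2\max|e_j|$ and Cauchy–Schwarz. ∎

Theorem 1 is a known model approximation bound, written with the span; compare Bozkurt et al. (2024, Theorems 2 and 4).

We next turn to the estimation error. In the model of Abdolshah et al., each coordinate of $\psi^{\pi_j}$ is fitted by a separate GP, using the samples of source $j$ and $m$ target samples. We adopt their modelling assumption in the following form: given these data, the coordinates of $\psi^{\pi_j}(s,a)$ are independent normal variables whose means form $\tilde\psi^j(s,a)$.

### Lemma 1

*Under this model, let $\sigma_m$ be the largest posterior standard deviation over all sources, coordinates and state-action pairs. For $\delta\in(0,1)$, condition (3) holds with probability at least $1-\delta$ for*

$$
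\varepsilon=\|w\|\,\sigma_m\sqrt{2\log\big(N|\mathcal S||\mathcal A|/\delta\big)}.
$$

**Proof:** This is a Gaussian tail bound and a union bound, written out in Section 6.1.

The published error $\varepsilon(m)$, maximised over its free arguments, has no factor $\|w\|$ and has $u_m=\zeta(2)m^2$ in place of $N$. It is therefore a valid choice in (3) when $\|w\|\le1$ and $N\le u_m$. In general the factor $\|w\|$ is needed, since rescaling $w$ rescales the error and leaves $\sigma_m$ unchanged.

The main result is deterministic and applies to any estimator satisfying (3).

### Theorem 2

*Assume (3). For every source $j$ and every vector $U_j$,*

$$
Q^*-Q^\pi\;\le\;\gamma\min\Big\{\Delta_j,\ \frac{\gamma\operatorname{sp}(e_j)}{1-\gamma}\Big\}+\frac{2\gamma\varepsilon}{1-\gamma}. \tag{5}
$$

*In particular, with either distance, (A) holds whenever $\eta\ge(1-\gamma)^2$ and whenever $P=P_j$.*

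**Proof:** Let $v(s)=\max_{a,k}\tilde Q^k(s,a)$. By (3), $V^{\pi_k}\le v+\varepsilon$ for every $k$. At a state $s$, choose $k$ with $v(s)=\tilde Q^k(s,\pi(s))$. Then (3) and (1) give

$$
v(s)\le Q^{\pi_k}(s,\pi(s))+\varepsilon\le r(s,\pi(s))+\gamma P(s,\pi(s))\cdot v+(1+\gamma)\varepsilon.
$$

Hence $V^\pi\ge v-\frac{1+\gamma}{1-\gamma}\varepsilon$ by (2), and so

$$
Q^*-Q^\pi=\gamma P\cdot(V^*-V^\pi)\le\gamma\max(V^*-v)+\frac{\gamma(1+\gamma)}{1-\gamma}\,\varepsilon. \tag{6}
$$

Now $V^*-v\le V^*-\tilde V^j$. This is at most $\Delta_j$ by the triangle inequality. It is also at most $\frac{\gamma\operatorname{sp}(e_j)}{1-\gamma}+\varepsilon$, by (4) and (3) after maximising over actions. Substituting each bound in (6) proves (5).

If $\eta\ge(1-\gamma)^2$, the middle term of (A) is at least $\gamma\Delta_j$. If $P=P_j$, then $\operatorname{sp}(e_j)\le2\phi_{\max}\|w-w_j\|$. In both cases (5) implies (A). ∎

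The lower bound on $V^\pi$ is the GPI argument of Barreto et al. (2017), written for state values. The saving comes from comparing $v$ directly with $V^*$, because $\Delta_j$ already bounds that gap. On the range $\eta\ge(1-\gamma)^2$, the reward term of (A) is not even needed.

With the uniform distance, Theorem 2 proves (A) for every pair of deterministic environments, since then $\bar\eta_j\in\{0,\sqrt2\}$. For $\gamma=0.9$ it excludes only $0<\bar\eta_j<0.01$. For arbitrary dynamics, (A) becomes true if $\eta$ is replaced by $\max\{\eta,(1-\gamma)^2\}$. Alternatively, (4) and (5) give

$$
Q^*-Q^\pi\le\frac{2\gamma}{1-\gamma}\Big(\min_j\big[\gamma\phi_{\max}\|w-w_j\|+\gamma^2\bar\eta_j\|V_j\|\big]+\varepsilon\Big). \tag{7}
$$

When all the dynamics agree, (7) recovers Theorem 2 of Barreto et al. (2017) with smaller constants.

## 4 Examples

We solve two small problems exactly. The first shows that the range in Theorem 2 cannot be enlarged. The second shows that the remaining constants in (5) cannot be reduced.

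### 4.1 Four-State Navigation Problem

**Proposition 1.** *For every $\gamma\in(0,1)$ and $\eta\in(0,\sqrt2]$, there is an instance with one source, $w=w_1$ and exact estimates, in which some pair $(s,a)$ satisfies*

$$
\eta_1(s,a)=\bar\eta_1=\eta,\qquad Q^*(s,a)-Q^\pi(s,a)=\gamma\Delta_1>0.
$$

*Consequently (A) fails, with either distance, at every $0<\eta<(1-\gamma)^2$.*

**Proof:** Put $t=\eta/\sqrt2$ and fix $\theta\in(0,1)$. The states are $g,x,y,z$ and the actions are $0,1$. In both environments the reward is $1-\gamma$ at $g$ and zero elsewhere. Take this reward as the only feature, with $w=w_1=1$.

Write $[q]$ for a move to $g$ with probability $q$ and to $z$ otherwise. The table gives the transitions, followed by the action values derived below.

| Pair | Source move | Target move | $Q_1$ | $Q^*$ | $Q^{\pi_1}$ |
|---|---|---|---|---|---|
| $(g,0)$ | $g$ | $g$ | $1$ | $1$ | $1$ |
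| $(g,1)$ | $z$ with probability $t$, else $x$ | $x$ | $1-\gamma+(1-t)\gamma^3t$ | $1-\gamma+\gamma^3t$ | $1-\gamma$ |
| $(x,0)$ | $y$ | $y$ | $\gamma^2t$ | $\gamma^2t$ | $0$ |
| $(x,1)$ | $[\theta\gamma t]$ | $[\theta\gamma t]$ | $\theta\gamma^2t$ | $\theta\gamma^2t$ | $\theta\gamma^2t$ |
| $(y,0)$ | $[t]$ | $z$ | $\gamma t$ | $0$ | $0$ |
| $(y,1)$ | $z$ | $[t]$ | $0$ | $\gamma t$ | $\gamma t$ |
| $(z,\cdot)$ | $z$ | $z$ | $0$ | $0$ | $0$ |

The transitions differ only at $(g,1)$, $(y,0)$ and $(y,1)$, each by Euclidean distance $\sqrt2\,t=\eta$.

Order the states as $(g,x,y,z)$. One Bellman step from the vector $(1,\gamma^2t,\gamma t,0)$ gives column $Q_1$ in the source and column $Q^*$ in the target. Maximising either column over actions returns the same vector. Thus

$$
U_1=V_1=V^*=(1,\gamma^2t,\gamma t,0).
$$

The source optimal policy is $\pi_1\equiv0$, which is unique apart from the immaterial choice at $z$. In the target it has value $(1,0,0,0)$, which gives the last column.

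GPI therefore takes action $0$ at $g$ and action $1$ at $x$ and $y$, so

$$
V^\pi=\tilde V^1=(1,\theta\gamma^2t,\gamma t,0),\qquad\Delta_1=(1-\theta)\gamma^2t.
$$

At $(g,1)$ the loss is $\gamma\big(V^*(x)-V^\pi(x)\big)=\gamma\Delta_1$. The right side of (A) is $\gamma\Delta_1\cdot\eta/(1-\gamma)^2$, which is smaller exactly when $\eta<(1-\gamma)^2$. ∎

For example, $\gamma=\theta=1/2$ and $t=1/10$ give a loss of $1/160=0.00625$, against a claimed bound of $\sqrt2/400<0.0036$. The ratio of the two sides is $(1-\gamma)^2/\eta$, so no constant factor repairs (A).

The local version also fails at distance zero. Send $(g,1)$ to $x$ in the source as well. The policies, the loss and $\Delta_1$ are unchanged, while $\eta_1(g,1)=0$.

The construction uses environments with equal optimal values but different optimal actions. Ávila Pires and Szepesvári (2016) made the related observation that closeness of optimal values does not control the loss of a transferred policy.

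### 4.2 Two-State Problem

Fix $b,\varepsilon\ge0$. In both environments, action $0$ keeps the agent at $x$, action $1$ moves it to $y$, and $y$ is absorbing. The source reward is $-2\varepsilon$ at $(x,0)$ and zero elsewhere. The target reward adds $b$ at $(y,0)$. One-hot features represent both rewards.

The policy $\pi_1\equiv1$ is optimal in the source, and $\operatorname{sp}(e_1)=b$. Its target values at $x$ are $Q^{\pi_1}(x,0)=-2\varepsilon$ and $Q^{\pi_1}(x,1)=0$. Estimating both by $-\varepsilon$, and the values at $y$ exactly, satisfies (3) and allows $\pi(x)=0$. Then $V^\pi(x)=-2\varepsilon/(1-\gamma)$ and $V^*(x)=\gamma b/(1-\gamma)$, so

$$
Q^*(x,0)-Q^\pi(x,0)=\frac{\gamma^2\operatorname{sp}(e_1)+2\gamma\varepsilon}{1-\gamma}.
$$

Equality therefore holds in (5) for all $\gamma$, $b$ and $\varepsilon$.

## 5 Conclusion

The transfer bound of Abdolshah et al. is false for small changes of dynamics. It is true from the distance $(1-\gamma)^2$ onwards, where it follows from one Bellman inequality and the triangle inequality, and it is true for identical dynamics. Bound (5) contains both cases, holds for all finite environments and is sharp. We have kept to the finite setting of their main text and have not treated their supplementary extension to infinite spaces.

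## 6 Supplementary Materials

### 6.1 Proof of Lemma 1

The argument is that of Srinivas et al. (2010), also used by Abdolshah et al. Let $Z$ be standard normal with density $\rho$. For $c,u\ge0$ we have $\rho(c+u)\le e^{-c^2/2}\rho(u)$. Integrating over $u\ge0$ gives $\Pr(|Z|>c)\le e^{-c^2/2}$.

Given the data used for source $j$, the error

$$
Q^{\pi_j}(s,a)-\tilde Q^j(s,a)=w^{\mathrm T}\big(\psi^{\pi_j}(s,a)-\tilde\psi^j(s,a)\big)
$$

is a centred normal variable with standard deviation at most $\|w\|\sigma_m$. Its absolute value therefore exceeds $c\|w\|\sigma_m$ with probability at most $e^{-c^2/2}$. Take $c^2=2\log(N|\mathcal S||\mathcal A|/\delta)$ and sum over the $N|\mathcal S||\mathcal A|$ triples $(j,s,a)$. ∎

This error enters (5) through $2\gamma\varepsilon/(1-\gamma)$, the familiar penalty for acting greedily on approximate values (Singh and Yee, 1994). The self-loop in Section 4.2 is the standard device for showing that this penalty is attained.

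### 6.2 The Gap in the Published Proof

The proof of Theorem 1 of Abdolshah et al., on which their Theorem 2 rests, twice uses an inequality of the form

$$
|p\cdot u-q\cdot v|\le|(p-q)\cdot(u-v)|
$$

for probability vectors $p$ and $q$. This is false: if $p=q$ and $u-v$ is the all-ones vector, it reads $1\le0$. The second use also expands $Q^{\pi_j}$ with a maximum over next actions, although $\pi_j$ need not be greedy in the other environment.

### 6.3 Other Readings of the Published Statement

**The GPI value as an estimate of $Q^\pi$.** Replacing $Q^\pi$ by an $\varepsilon$-accurate estimate adds at most $\varepsilon$ to (5). Since $\frac{2\gamma\varepsilon}{1-\gamma}+\varepsilon\le\frac{2\varepsilon}{1-\gamma}$, inequality (A) holds on the same range. Proposition 1 uses exact estimates and still applies.

**The GPI value as $\tilde Q^j$ or $\max_j\tilde Q^j$.** In Section 4.1 the left side at $(g,1)$ becomes $\gamma^3t$, whereas the right side of (A) tends to zero as $\theta\to1$. This reading therefore fails at every $\eta\in(0,\sqrt2]$. The same computation refutes Theorem 1 of Abdolshah et al. A valid substitute, from (3) and (4), is

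$$
Q^*-\tilde Q^j\le\frac{\gamma\operatorname{sp}(e_j)}{1-\gamma}+\varepsilon.
$$

**Nonzero estimation error.** In Section 4.1 the GPI choices at $g$, $x$ and $y$ are strict, so all sufficiently accurate estimates produce the same loss. The right side of (A) is continuous in $\tilde Q^1$, $U_1$, the fitted weights and $\varepsilon$. The violation thus persists whenever the estimation errors and $\varepsilon$ are small enough.
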